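\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{T}}}

\title{Differentially Private Synthetic Databases\\ for Nonlinear Smooth Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for private synthetic databases usually concern averages over the records, but users run many other computations on them. We call a query $K$-smooth if it is a symmetric function of $n$ records in $[0,1]^d$ whose partial derivatives of orders $1$ to $K$ in any one record are bounded by $1/n$. Nothing is assumed about how the records interact. For fixed $d,K$ and $2/n\le\epsilon\le1$, we give a polynomial time $\epsilon$-differentially private mechanism whose output, a database of $n$ records, answers all these queries simultaneously. Its expected error is $O((\epsilon n)^{-\min\{1,K/d\}})$ when $K\ne d$, which is optimal even for linear queries. A factor $\log^2(\epsilon n)$ is lost when $K=d$. We also show that \emph{every} $n$-record database with error $\gamma$ on the linear smooth queries has error $\tilde O(\gamma+n^{-\min\{1,K/d\}})$ on the nonlinear ones. The analogous statements fail for rectangle queries. On a grid of polynomial size in fixed dimension $d\ge2$, with $\epsilon=1$, these can be answered with error $\tilde O(1/n)$, while their nonlinear counterparts require error $\tilde\Omega(n^{-7/8})$.
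\end{abstract}

\section{Introduction}\label{sec:intro}

A curator who wants to share sensitive data under differential privacy \cite{DMNS} can publish a list of noisy answers, or can publish a \emph{synthetic database}. The second option is attractive because the release has the same format as the data. An analyst can feed it to any existing program and use the result in place of the true one.

The theory mostly covers a narrower use. Since the work of Blum, Ligett and Roth \cite{BLR}, accuracy has usually been proved for \emph{linear} queries, which average a fixed function over the records. A cross-validation score, the test loss of a model trained by stochastic gradient descent, and the likelihood of a model with interacting records are not of this form. Mechanisms for other queries do exist. Dwork, Rothblum and Vadhan \cite{DRV} handle any finite list of low-sensitivity queries, in time exponential in the size $n$ of the database. Ullman \cite{Ull} handles convex minimization queries. Neither error bound goes below the sampling error $n^{-1/2}$.

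For linear queries in fixed dimension $d$, smoothness makes much smaller errors possible. Jin, Wang, Huang, Zhong and Wang \cite{Jin} considered averages of functions with $K$ bounded derivatives. They constructed, in polynomial time, a private synthetic database with error $O(n^{-K/(2d+K)}/\epsilon)$ on all of them, which approaches $1/n$ as $K$ grows. Building on \cite{MMRS}, Ding, He and Zhu \cite{DHZ} found the optimal rate $(\epsilon n)^{-\min\{1,K/d\}}$ under $(\epsilon,\delta)$-differential privacy, up to a factor $\sqrt{\log(1/\delta)}$ and a further logarithm when $K=d$. They treat several more linear classes in \cite{DHZ2}.

When $K=1$, linearity plays no role. Accuracy for linear Lipschitz queries is accuracy in the Wasserstein distance, for which the rate is $(\epsilon n)^{-1/d}$ when $d\ge2$ \cite{BSV,HVZ}. By duality, true and synthetic records can be matched at small average distance. Moving them one at a time shows that every symmetric statistic that is $1/n$-Lipschitz in each record is preserved. This argument cannot make use of a second derivative.

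In this paper we show that linearity is unnecessary at every order of smoothness. We consider all symmetric functions of the database whose derivatives of orders $1$ to $K$ in each single record are at most $1/n$. Derivatives involving two different records need not even exist. The parameters $d$ and $K$ are constants throughout.

Our main result is a polynomial time $\epsilon$-differentially private mechanism, for $2/n\le\epsilon\le1$, whose output is accurate for this whole class. The error is $O((\epsilon n)^{-\min\{1,K/d\}})$, with an extra factor $\log^2(\epsilon n)$ if $K=d$. For $K\neq d$ this matches the lower bound of \cite{DHZ} for linear queries. In particular, for $K>d$, exchanging the \emph{entire} database for the synthetic one moves every smooth statistic by $O(1/(\epsilon n))$. Exchanging just $1/\epsilon$ records can have an effect of that order.

Our second result does not refer to any mechanism. If two databases of size $n$ agree to within $\gamma$ on the linear smooth queries, then they agree to within $\tilde O(\gamma+n^{-\min\{1,K/d\}})$ on all smooth queries. Consequently the outputs of \cite{Jin,DHZ}, once resized to $n$ records, are accurate for far more computations than they were designed for.

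Finally we turn to the question that closes \cite{Jin}, on efficient synthetic data for a class containing both smooth queries and non-smooth ones such as rectangles. For data on a grid of polynomial size, one database can serve both linear classes with nearly optimal error. It also serves their joint nonlinear extension, with an additional error $\tilde O(n^{-1/2})$. Here some loss is unavoidable. For $d\ge2$ and $\epsilon\le1$, nonlinear rectangle queries require error $\tilde\Omega(n^{-7/8})$ of every private mechanism. Thus our first two results depend on smoothness and do not hold for arbitrary classes.

Section~\ref{sec:prelim} defines the queries. Section~\ref{sec:results} states the results and explains the ideas behind them, and Section~\ref{sec:conclusion} lists open problems. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Fix integers $d,K\ge1$. The data universe is $\mathcal X=[0,1]^d$; the cube $[-1,1]^d$ of \cite{Jin,DHZ} differs only by scaling. The letters $C,c$ and all hidden constants depend only on $d$ and $K$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. Two databases in $\mathcal X^n$ are neighbors if they differ in one record.

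\begin{defn}[Privacy and accuracy]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$. We omit $\delta$ when it is zero. The mechanism is $(\alpha,\beta)$-accurate for a class of queries if, on every input, with probability at least $1-\beta$ all of its answers are within $\alpha$ of the truth. If the output is a database $\tilde D$, the answer to $q$ is $q(\tilde D)$.
\end{defn}

For a $K$ times continuously differentiable $f:\mathcal X\to\R$, put
\[
|f|_K=\max_{1\le|\bk|\le K}\|\partial^{\bk}f\|_\infty,\qquad \|f\|_K=\max\{\|f\|_\infty,|f|_K\}.
\]
A \emph{section} of a function of several records is the function of one record obtained by fixing all the others.

\begin{defn}[Smooth queries]
$\cS_K$ is the set of symmetric functions $q:\mathcal X^n\to\R$ all of whose sections $f$ satisfy $|f|_K\le1/n$.
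\end{defn}

Changing one record changes such a query by at most $d/n$. The class contains the following examples.
\begin{enumerate}
\item[1)] The linear smooth queries $q_f(D)=\frac1n\sum_{x\in D}f(x)$ with $\|f\|_K\le1$.
\item[2)] The expected value of $h$ on a random ordered subsample of $m\le n$ records, for any $h:\mathcal X^m\to\R$ whose sections satisfy $|\cdot|_K\le1/m$. Indeed, a given record is used with probability $m/n$. This covers U-statistics of every order. With $m=n$ it covers smooth algorithms that depend on the order of their input, if they are run on shuffled data.
\item[3)] The normalized log-likelihood $\frac1n\log p(D)$ of any positive exchangeable density $p$ under which the conditional log-density of one record given the others satisfies $|\cdot|_K\le1$.
\end{enumerate}
A uniform error bound on $\cS_K$ also applies to maxima and minima over families of such queries.

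We identify a database with its counting measure. All measures below are finitely supported and may be signed, and $\|\sigma\|_1=\sum_x|\sigma(x)|$. For $j\ge0$, the \emph{dyadic cubes of level $j$} partition $\mathcal X$ into $2^{jd}$ cubes, half-open except at the upper faces of $\mathcal X$. Let $Q$ be such a cube, with side $r_Q=2^{-j}$ and lower corner $c_Q$. With $M=\binom{K+d}{d}$, define
\[
\phi_Q(x)=\Big(\big((x-c_Q)/r_Q\big)^{\bk}\Big)_{|\bk|\le K}\in\R^M,\qquad m_Q(\sigma)=\sum_{x\in Q}\sigma(x)\phi_Q(x).
\]
On $\R^M$ we write $|\cdot|$ for the maximum norm. Let
\[
\tn{\sigma}=\sum_{Q\text{ dyadic}}r_Q^K\,|m_Q(\sigma)|,\qquad
\|\sigma\|_*=\sup_{\|f\|_K\le1}\sum_x\sigma(x)f(x),\qquad
R_n=\sum_{j\ge0}2^{-jK}\min\{2^{jd},n\}.
\]
We call $\tn{\cdot}$ the \emph{tree norm}. The number $R_n\ge1$ is of order $n^{1-K/d}$, $\log n$ or $1$, according as $K<d$, $K=d$ or $K>d$.

We use three simple facts. First, the sum of $|m_Q(\sigma)|$ over one level is at most $\|\sigma\|_1$, so $\tn\sigma\le2\|\sigma\|_1$. Second, the coordinates of $\phi_Q$ form a basis of the polynomials of degree at most $K$. So if $\sigma$ is supported in $Q$ and $m_Q(\sigma)=0$, then its moments vanish on all larger cubes too. Third,
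\begin{equation}\label{eq:dual}
\|\sigma\|_*\le C\tn\sigma .
\end{equation}
To see this, let $P_Q$ be the Taylor polynomial of $f$ of degree $K-1$ at $c_Q$, and let $Q^+$ be the dyadic parent of $Q$. Then $f(x)=P_{\mathcal X}(x)+\sum_{Q\ni x,\,Q\ne\mathcal X}(P_Q-P_{Q^+})(x)$, and $P_Q-P_{Q^+}$ has coefficients $O(r_Q^K)$ in the basis $\phi_Q$.

Finally, let $J_0=\lceil\log_2n\rceil$, and let $\Gamma$ be the grid of lower corners of the cubes of level $J_0$. \emph{Snapping} a record moves it to the lower corner of its cube at that level. Snapping all $n$ records changes a query in $\cS_K$ by at most $d/n$.

\section{Theoretical Results}\label{sec:results}

Section~\ref{sec:mech} presents the mechanism. Section~\ref{sec:transfer} extends its guarantee to any database that is accurate for linear smooth queries. Section~\ref{sec:compare} compares the bounds with earlier ones, and Section~\ref{sec:nonsmooth} treats non-smooth queries.

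\subsection{The $\epsilon$-differentially Private Mechanism}\label{sec:mech}

For $N\ge2$, let
\[
\alpha(N)=\begin{cases}N^{-K/d}&K<d,\\ N^{-1}\log^2N&K=d,\\ N^{-1}&K>d.\end{cases}
\]

\begin{thm}\label{thm:main}
Let $d$ and $K$ be constants, and let $2/n\le\epsilon\le1$. Algorithm~\ref{alg:main} has the following properties.

1) It is $\epsilon$-differentially private.

2) For every $D\in\mathcal X^n$,
\[
\E\sup_{q\in\cS_K}|q(\tilde D)-q(D)|\le C\,\alpha(\epsilon n).
\]
It is also $(C\alpha(\epsilon n)\log(2/\beta),\,\beta)$-accurate for $\cS_K$, for every $\beta\in(0,1)$.

3) Given the Laplace samples, it runs in time polynomial in $n$.

4) Its output has exactly $n$ records.
\end{thm}

The proof is in Appendix~\ref{app:main}. By \cite[Theorem 4]{DHZ}, in the same range of $\epsilon$, every $\epsilon$-differentially private synthetic database has worst-case expected error at least $c(\epsilon n)^{-\min\{1,K/d\}}$ on the linear smooth queries. The bound on the expectation is therefore optimal for $K\ne d$.

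\begin{algorithm}[t]
\caption{Private Synthetic DB from Local Moments}\label{alg:main}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Database $D\in\mathcal X^n$, privacy parameter $\epsilon$, smoothness order $K$.
\ENSURE Synthetic database $\tilde D\in\mathcal X^n$.
\STATE Set $J=\lceil\frac1d\log_2(\epsilon n)\rceil$, $A=\sum_{j=0}^J2^{j(d-K)/2}$ and $\epsilon_j=\epsilon\,2^{j(d-K)/2}/A$.
\STATE Snap the records of $D$ to $\Gamma$, obtaining $D'$.
\FORALL{dyadic cubes $Q$ of level $j\le J$}
\STATE Add independent Laplace noise of scale $2M/\epsilon_j$ to each coordinate of $m_Q(D')$.
\STATE Round each coordinate to the nearest element of $\{0,\dots,n\}$, obtaining $\hat m_Q$.
\ENDFOR
\STATE By linear programming, find a measure $\rho\ge0$ on $\Gamma$ of mass $n$ that minimizes $\sum r_Q^K|m_Q(\rho)-\hat m_Q|$, where the sum is over the cubes of level at most $J$.
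\STATE Round $\rho$ to integer weights by Lemma~\ref{lem:round}, and return the result as $\tilde D$.
\end{algorithmic}
\end{algorithm}

To illustrate the theorem, take $K>d$ and example 3) above. With probability $0.99$, the ratio $p(\tilde D)/p(D)$ lies between $e^{-C/\epsilon}$ and $e^{C/\epsilon}$ for all of those models $p$ at once, however large $n$ is.

The algorithm is assembled from known parts. Fitting a measure to noisy moments by linear programming is the method of \cite{Jin}. The hierarchy and the division of the privacy budget follow \cite{HVZ}, with local moments in place of counts, and localized moments also appear in \cite{DHZ2}. The rounding is of Beck--Fiala type \cite{BF}. These steps make $\tn{\tilde D-D}$ small. What makes the output accurate for nonlinear queries is the following deterministic inequality.

\begin{thm}[\textbf{Stability}]\label{thm:stab}
For all $X,Y\in\mathcal X^n$ and all $q\in\cS_K$,
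\[
|q(X)-q(Y)|\le\frac Cn\big(\tn{X-Y}+R_n\big).
\]
\end{thm}

The proof is in Appendix~\ref{app:stab}; we describe the idea here. If $q$ came from a functional on all probability measures with a uniformly smooth influence function, we could integrate along the segment from $X$ to $Y$. But $q$ is defined only on databases of size $n$. Its natural extension, the expected value on $n$ independent draws, can differ from $q$ by the sampling error. We therefore travel from $X$ to $Y$ through actual databases.

Moving one record by a distance $r$ can change $q$ by $r/n$. Suppose instead that we move a bounded number of records inside a cube of side $r$, keeping their moments up to degree $K$ fixed. Symmetry then forces the change to be $O(r^K/n)$. We call such a move \emph{balanced}. To make an arbitrary move balanced, we borrow a few other records from the same cube and shift them so as to cancel its effect on the moments. The borrowed records can absorb only a bounded imbalance, and Steinitz's lemma lets us order the work so that the imbalance stays bounded for long stretches. Borrowing and returning these records takes a few unbalanced moves. Those are balanced in turn at the next coarser scale.

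\subsection{Generalization to Arbitrary Synthetic Databases}\label{sec:transfer}

Theorem~\ref{thm:stab} needs accurate moments on cubes with sharp boundaries. Accuracy for smooth functions does not give this, since a tiny shift can carry many records across a boundary. The next theorem removes the requirement at a polylogarithmic cost.

\begin{thm}\label{thm:transfer}
Let $n\ge2$. Suppose that $X,Y\in\mathcal X^n$ satisfy $|q_f(X)-q_f(Y)|\le\gamma$ whenever $\|f\|_K\le1$. Then
\[
\sup_{q\in\cS_K}|q(X)-q(Y)|\le C(\log n)^{2K+7}\big(\gamma+n^{-\min\{1,K/d\}}\big).
\]
\end{thm}

The proof, in Appendix~\ref{app:transfer}, uses the Gaussian mechanism as an analytic tool. We perturb the multiplicities of the records by Gaussian noise that hides the addition of any one record and yet has small tree norm. By Theorem~\ref{thm:stab}, this hardly changes $q$. It also turns $q$ into an analytic function of the multiplicities, whose gradient is close to a smooth function of the location of a record.

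A synthetic database of any other size can be brought to size $n$ by applying Lemma~\ref{lem:round} to $n$ times its empirical distribution. By \eqref{eq:dual}, this changes the linear smooth answers by $O(R_n/n)$. So the theorem applies to every mechanism that outputs synthetic data for linear smooth queries.

\subsection{Comparison to Existing Algorithms}\label{sec:compare}

\begin{table}[t]\centering\small
\caption{Polynomial time synthetic databases for constant $d\ge2$ and $K\ne d$}\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|lll}
\hline
Mechanism & Queries & Privacy & Order of the error\\
\hline
Jin et al.\ \cite{Jin} & linear smooth & $\epsilon$ & $n^{-K/(2d+K)}/\epsilon$\\
Ding, He and Zhu \cite{DHZ} & linear smooth & $(\epsilon,\delta)$ & $\big(\sqrt{\log(1/\delta)}/(\epsilon n)\big)^{\min\{1,K/d\}}$\\
He, Vershynin and Zhu \cite{HVZ} & all of $\cS_K$, by matching & $\epsilon$ & $(\epsilon n)^{-1/d}$\\
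Theorem~\ref{thm:main} & all of $\cS_K$ & $\epsilon$ & $(\epsilon n)^{-\min\{1,K/d\}}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} lists the guarantees. For $K=1$, Theorem~\ref{thm:main} recovers the rate of \cite{HVZ}. For $d,K\ge2$ we know of no earlier bound on $\cS_K$ with an exponent better than $1/d$.

Restricted to linear queries, the theorem gives the optimal rate under pure privacy for $K\ne d$, which is posed as a question in \cite{DHZ}. For $K=d$, the bound of \cite{DHZ} for linear queries under approximate privacy has one logarithm fewer than ours. We have not optimized the running time or the dependence of the constants on $d$ and $K$.

\subsection{Smooth and Non-smooth Queries}\label{sec:nonsmooth}

If errors of the size of the sampling error are acceptable, one can pass from linear to nonlinear queries for any class. Let $\cF$ be a uniformly bounded set of functions on $\mathcal X$. Write $\mu_D$ for the empirical distribution of $D$, and $\|\sigma\|_{\cF}=\sup_{f\in\cF}|\sum_x\sigma(x)f(x)|$. Let $s_k(D)=\E\|\mu_{D_k}-\mu_D\|_{\cF}$, where $D_k$ consists of $k$ records drawn from $D$ without replacement.

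\begin{prop}\label{prop:general}
Let $q:\mathcal X^n\to\R$ be symmetric, and suppose that every section of $nq$ is a constant plus a member of $\cF$. Then for all $X,Y\in\mathcal X^n$,
\[
|q(X)-q(Y)|\le\|\mu_X-\mu_Y\|_{\cF}+\frac1n\sum_{k=1}^n\big(s_k(X)+s_k(Y)\big).
\]
\end{prop}

The proof is a replacement argument in random order, in the tradition of Lindeberg (see \cite{Cha} for a version with exchangeable variables). For $K\le d/2$ it gives a short route to Theorem~\ref{thm:transfer}. The difficulty in the previous sections lies in the range $K>d/2$, where the error is below $n^{-1/2}$.

Let $\cS_K^\square$ be the set of symmetric $q$ such that every section of $nq$ has the form
\[
f+\sum_Pc_P\mathbf 1_P,\qquad|f|_K\le1,\quad\sum_P|c_P|\le1,
\]
where $P$ runs over finitely many axis-parallel rectangles. Let $\cS^\square$ be the subclass in which $f$ is constant. Up to scaling, $\cS^\square$ contains the rectangle queries of \cite{BLR} and rank statistics such as Kendall's tau.

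\begin{cor}\label{cor:mixed}
Let $2/n\le\epsilon\le1$. For databases in $\Gamma^n$ there is a polynomial time $\epsilon$-differentially private mechanism that outputs $n$ records and, with probability at least $1-1/n$, has error

1) $\tilde O(\alpha(\epsilon n))$ on $\cS_K$;

2) $\tilde O(1/(\epsilon n))$ on all linear rectangle queries;

3) $\tilde O(\alpha(\epsilon n)+n^{-1/2})$ on $\cS_K^\square$.
\end{cor}

Item 2) by itself is the standard guarantee of dyadic counting \cite{DNPR,CSS}. Proposition~\ref{prop:general} and the corollary are proved in Appendix~\ref{app:general}. In view of Theorem~\ref{thm:main}, one might expect item 2) to extend to $\cS^\square$. It does not.

\begin{thm}\label{thm:lower}
Let $d\ge2$, $\epsilon\le1$ and $\delta\le0.1$. There is $c>0$ such that, for all large $n$, no $(\epsilon,\delta)$-differentially private mechanism on $\Gamma^n$ is $(c\,n^{-7/8}/\sqrt{\log n},\ 0.01)$-accurate for $\cS^\square$. This holds whatever its running time and output format.
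\end{thm}

The reason is that a sum over pairs of \emph{distinct} records equals a product of two sums minus a diagonal term. With threshold functions, the diagonal term can reveal fine details of the joint distribution while the sections involve only the two marginals. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

In fixed dimension, one private synthetic database supports every symmetric statistic that is $K$-smooth in each record. For $K\ne d$ it does so at the best rate possible for averages. Three questions remain open.

\textbf{The critical order.} For $K=d$, the upper and lower bounds differ by a factor $\log^2(\epsilon n)$.

\textbf{An exact duality.} For $K=1$, Theorem~\ref{thm:transfer} holds with right-hand side $C\gamma$. We do not know whether this is true for $K\ge2$.

\textbf{Nonlinear rectangle queries.} For $d\ge2$ and $\epsilon=1$, the optimal exponent for $\cS^\square$ on $\Gamma$ lies between $1/2$ and $7/8$. We have not determined it.

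\appendix

\section{Proofs of the Theorems}

\subsection{Proof of the Main Theorem}\label{app:main}

We derive Theorem~\ref{thm:main} from Theorem~\ref{thm:stab} and the following lemma.

\begin{lem}[\textbf{Rounding}]\label{lem:round}
Let $\rho$ be a measure whose weights have fractional parts summing to at most $2n$. One can round each weight up or down to obtain an integer measure $[\rho]$ with
\[
[\rho](\mathcal X)=\lfloor\rho(\mathcal X)\rfloor,\qquad\tn{[\rho]-\rho}\le CR_n.
\]
For rational input this takes polynomial time.
\end{lem}

\begin{proof}
Subtracting the integer parts, we may assume that the weights lie in $[0,1)$. Start at a level where each cube contains at most one support point, and visit the cubes that meet the support, from fine to coarse. At a cube $Q$, consider the polytope of all ways to reassign values in $[0,1]$ to the currently fractional weights in $Q$ without changing $m_Q$. Move to a vertex of this polytope. A vertex has at most $M$ fractional coordinates. After visiting $\mathcal X$, round the remaining fractional weights so that the mass becomes $\lfloor\rho(\mathcal X)\rfloor$.

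Just after the visit to $Q$, the vector $m_Q$ still has its original value, because the changes made in subcubes preserve it too. From then on at most $M$ weights in $Q$ change, each by at most $1$. Hence $|m_Q([\rho]-\rho)|\le M$. This bound also holds for the cubes below the starting level. Since $\|[\rho]-\rho\|_1\le4n$, level $j$ contributes at most $2^{-jK}\min\{M2^{jd},4n\}$ to the tree norm.

The fractional coordinates of each vertex solve a system of $M$ linear equations. Its right-hand side is the original $m_Q$ minus the contribution of the weights equal to $1$. So all numbers keep polynomial length.
\end{proof}

\paragraph{Differential privacy.} A record lies in one cube of each level, and $\phi_Q$ maps $Q$ into $[0,1]^M$. The moments of level $j$ therefore have $\ell_1$-sensitivity at most $2M$, and their release is $\epsilon_j$-differentially private \cite{DMNS}. The $\epsilon_j$ sum to $\epsilon$, and the later steps use only the released values.

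\paragraph{Accuracy.} Let $W=\sum r_Q^K|\hat m_Q-m_Q(D')|$, summed over the levels $j\le J$. The true moments lie in $[0,n]$, so step 5 adds at most $1/2$ to the error in each coordinate. Since $\sum_{j\le J}2^{j(d-K)}/\epsilon_j=A^2/\epsilon$, we get
\[
W\le C(1+\xi)A^2/\epsilon,
\]
where $\xi$ is a convex combination of standard exponential variables. We have $\E\xi=1$, and $\E e^{\xi/2}\le2$ by convexity. So $\xi\le2\log(2/\beta)$ with probability at least $1-\beta$.

The measure $D'$ is feasible for the linear program. Thus the levels up to $J$ contribute at most $2W$ to $\tn{\rho-D'}$, and the remaining levels contribute at most $2n2^{-JK}$. By Lemma~\ref{lem:round} and Theorem~\ref{thm:stab},
\[
\sup_{q\in\cS_K}|q(\tilde D)-q(D)|\le\frac dn+C\Big((1+\xi)\frac{A^2}{\epsilon n}+2^{-JK}+\frac{R_n}n\Big).
\]
Now $A^2$ is of order $(\epsilon n)^{1-K/d}$, $\log^2(\epsilon n)$ or $1$, according as $K<d$, $K=d$ or $K>d$. Hence the right side is at most $C(1+\xi)\alpha(\epsilon n)$.

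\paragraph{Running time and size.} The linear program has $O(n^d)$ variables and constraints, with coefficients of $O(\log n)$ bits. The rounding takes polynomial time and preserves the mass $n$. \qed

\subsection{Proof of the Stability Theorem}\label{app:stab}

Write $F=nq$, so that every section of $F$ satisfies $|\cdot|_K\le1$. The first lemma is a version of the classical fact that separate smoothness nearly implies joint smoothness, which goes back to Bernstein (see also \cite{Jou}). Its proof uses Markov's inequality in the following form: if a polynomial of bounded degree is bounded by $1$ on a cube of side $r$, then its derivatives of order $i$ are $O(r^{-i})$ there.

\begin{lem}\label{lem:poly}
Let $p$ be a constant. Let $G:[0,1]^p\to[-1,1]$ be $K$ times continuously differentiable in each scalar variable separately, with $|\partial_i^KG|\le1$ for all $i$. On every dyadic cube of level $j$, the function $G$ is uniformly within $C2^{-jK}$ of a polynomial of total degree at most $K$.
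\end{lem}

\begin{proof}
Let $Q_0\supset\dots\supset Q_j$ be the chain of dyadic cubes ending at the given one. On $Q_l$, let $I_i$ denote polynomial interpolation in the $i$th variable at $K$ equally spaced nodes. Then $I_i$ has norm at most $C$ for the supremum norm, and $|G-I_iG|\le2^{-lK}$. The function $P_l=I_1\cdots I_pG$ is a polynomial of degree less than $K$ in each variable, and on $Q_l$
\[
|G-P_l|\le\sum_{i=1}^p|I_1\cdots I_{i-1}(G-I_iG)|\le C2^{-lK}.
\]
So $|P_{l+1}-P_l|\le C2^{-lK}$ on $Q_{l+1}$, and the derivatives of order $K+1$ of this difference are at most $C2^l$ there. Those of $P_0$ are at most $C$. Summing over $l$, those of $P_j$ are at most $C2^j$ on $Q_j$. The Taylor polynomial of $P_j$ of total degree $K$ at a point of $Q_j$ therefore differs from $P_j$ by at most $C2^j2^{-j(K+1)}$ on $Q_j$.
\end{proof}

Let $b=K^d$. A \emph{single move} relocates one record; it changes $F$ by at most $d$. A \emph{balanced move} in a dyadic cube $Q$ relocates at most $b+1$ records, all lying in $Q$ before and after, and preserves the sum of $\phi_Q$ over them. Its \emph{cost} is $r_Q^K$.

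\begin{lem}\label{lem:balanced}
A balanced move changes $F$ by at most $C$ times its cost.
\end{lem}

\begin{proof}
View $F$ as a function of the $m\le b+1$ moving records $z_1,\dots,z_m$. Its oscillation is at most $md$. After centering and scaling, Lemma~\ref{lem:poly} gives a polynomial $P$ of total degree at most $K$ with $|F-P|\le Cr_Q^K$ on $Q^m$. Both $F$ and $Q^m$ are invariant under permutations of the records. By averaging, we may take $P$ to be invariant too.

Then $P$ is a linear combination of sums $\sum z_{i_1}^{\bk_1}\cdots z_{i_l}^{\bk_l}$ over distinct indices $i_1,\dots,i_l$, with $|\bk_1|+\dots+|\bk_l|\le K$. Such a sum equals $\prod_t\sum_iz_i^{\bk_t}$ minus sums of the same kind with fewer factors. By induction on $l$, $P$ is a function of the power sums $\sum_iz_i^{\bk}$ with $|\bk|\le K$. The move preserves these, so it preserves $P$.
\end{proof}

\begin{lem}\label{lem:register}
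There is a constant $\kappa>0$ with the following property. For every dyadic cube $Q$ there are points $a_1(v),\dots,a_b(v)\in Q$, defined for all $v\in\R^M$ with $v_{\mathbf 0}=0$ and $|v|\le\kappa$, such that
\[
\sum_i\phi_Q(a_i(v))=\sum_i\phi_Q(a_i(0))+v.
\]
\end{lem}

\begin{proof}
By scaling, take $Q=\mathcal X$. Let the $a_i(0)$ form a product grid in $(0,1)^d$ with $K$ points per axis. Consider the derivative there of the map $(a_i)\mapsto(\sum_ia_i^{\bk})_{1\le|\bk|\le K}$. A linear functional annihilating its image is a polynomial of degree at most $K$, without constant term, whose gradient vanishes on the grid. The components of the gradient have degree less than $K$, so they vanish identically and the polynomial is zero. The derivative is thus surjective. The implicit function theorem gives the claim.
\end{proof}

We also need Steinitz's lemma in the form of \cite{GS}: vectors of norm at most $1$ that sum to zero in an $M$-dimensional normed space can be ordered so that all partial sums have norm at most $M$.

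\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stab}}]
Choose a constant $B=2^s$ so large that $\theta:=4bK/B$ satisfies
\begin{equation}\label{eq:theta}
(4M+1)\theta\le\kappa/2.
\end{equation}
In this proof we use only cubes whose level is a multiple of $s$. They form a tree in which each cube $Q$ has $B^d$ \emph{children}, denoted $Q'$. Cut the tree at a depth where each cube contains at most one distinct point of $X\cup Y$. Put $\sigma=Y-X$.

\paragraph{Matching.} Going up the tree, match inside each cube as many unmatched records of $X$ as possible to unmatched records of $Y$. Exactly $|\sigma(Q)|\le|m_Q(\sigma)|$ records of $Q$ remain unmatched after $Q$ is processed. Since $F$ is symmetric, we may number the records so that the pairs are $(x_i,y_i)$. Let $I_Q$ be the set of indices matched in $Q$ or in its descendants.

\paragraph{Jobs.} A \emph{$Q$-job} is a nonempty set $I\subseteq I_Q$ together with a finite sequence of moves that
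\begin{itemize}
\item takes $(x_i)_{i\in I}$ to $(y_i)_{i\in I}$, keeps these records in $Q$, and touches no other record;
\item consists of balanced moves and at most $4b$ single moves.
\end{itemize}
Its cost is the total cost of its balanced moves. We will partition each $I_Q$ into $k_Q$ $Q$-jobs, of total cost $\Lambda_Q$, so that
\begin{align}
k_Q&\le2\cdot\mathbf 1[I_Q\ne\emptyset]+C\Big(|m_Q(\sigma)|+\sum_{Q'}|m_{Q'}(\sigma)|\Big),\label{eq:count}\\
\Lambda_Q&\le\sum_{Q'}\big(\Lambda_{Q'}+4b\,k_{Q'}\,r_Q^K\big).\label{eq:cost}
\end{align}
At a leaf, $x_i=y_i$ for all $i\in I_Q$, so at most one job with no moves is needed.

Now suppose that the children of $Q$ have been treated. Each pair matched at $Q$ itself becomes a job with one single move. There are at most $\sum_{Q'}|\sigma(Q')|$ of these. It remains to merge the $k=\sum_{Q'}k_{Q'}$ jobs of the children, and we may assume $k\ge1$.

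\paragraph{Ordering the children's jobs.} A single move inside a child changes $\phi_Q$ by at most $K/B$, and balanced moves do not change the sum of $\phi_Q$. So while a child's job $I$ runs, the sum of $\phi_Q$ over its records stays within $\theta$ of its initial value. In particular, its net change $u_I$ satisfies $|u_I|\le\theta$. The total $u=\sum_Iu_I$ differs from $m_Q(\sigma)$ only by the contribution of the records left unmatched by the children. Hence
\begin{equation}\label{eq:u}
|u|\le|m_Q(\sigma)|+\sum_{Q'}|\sigma(Q')|.
\end{equation}
Order the jobs by applying Steinitz's lemma to the vectors $u_I-u/k$, which have norm at most $2\theta$. Any $l$ consecutive jobs then have a net change of norm at most $l|u|/k+4M\theta$.

Cut the list into \emph{blocks} of $\lfloor\kappa k/(2|u|)\rfloor$ consecutive jobs, the last one possibly shorter. This length is at least $1$, because $|u|/k\le\theta\le\kappa/2$. If $u=0$, use one block. There are at most $1+4|u|/\kappa$ blocks. When consecutive jobs of one block are run in order, the accumulated change $v$ in the sum of $\phi_Q$ over their records satisfies, at every moment,
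\begin{equation}\label{eq:capacity}
|v|\le\kappa/2+4M\theta+\theta\le\kappa .
\end{equation}

\paragraph{Absorbing single moves.} Take a run of consecutive jobs of a block, and $b$ \emph{helper} records that lie in $Q$ and do not belong to the run. Bring the helpers to the points $a_i(0)$ of Lemma~\ref{lem:register} by $b$ single moves. Now execute the jobs in order. Simultaneously with each of their single moves, relocate the helpers to the points $a_i(-v)$, where $v$ is the accumulated change after that move. This is possible by \eqref{eq:capacity}, and it turns the single move into a balanced move in $Q$. At the end, return the helpers to their original positions by $b$ single moves.

We have executed the run with $2b$ single moves in all, and with an additional cost of at most $4b\,r_Q^K$ per job.

\paragraph{Merging a block.} Suppose first that the block can be cut into a prefix and a suffix that each contain at least $b$ indices. Execute the prefix with helpers from the suffix, which are at their $x$-positions. Then execute the suffix with helpers from the prefix, which are now at their $y$-positions. The block becomes one $Q$-job with $4b$ single moves.

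Otherwise, the block has a job such that all its other jobs together contain fewer than $2b$ indices. This is clear if the block has fewer than $b$ indices. If it has at least $b$, take the first job at which the running count of indices reaches $b$. Fewer than $b$ indices come before it, and fewer than $b$ come after it because no cut exists. Keep this job unchanged; it is also a $Q$-job. Combine the others, if any, into one $Q$-job that takes each $x_i$ directly to $y_i$ by a single move.

Each block yields at most two $Q$-jobs, so \eqref{eq:count} follows from \eqref{eq:u}. The moves of each child's job are used at most once, which gives \eqref{eq:cost}.

\paragraph{Putting it together.} At level $j$, at most $\min\{2^{jd},n\}$ cubes have $I_Q\ne\emptyset$. Since $r_Q=Br_{Q'}$, inequalities \eqref{eq:count} and \eqref{eq:cost} give
\[
k_{\mathcal X}+\Lambda_{\mathcal X}\le C\sum_Qr_Q^Kk_Q\le C\big(R_n+\tn\sigma\big).
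\]
Running the jobs of the root one after another transforms $X$ into $Y$. By Lemma~\ref{lem:balanced},
\[
|F(X)-F(Y)|\le4bd\,k_{\mathcal X}+C\Lambda_{\mathcal X}\le C\big(R_n+\tn\sigma\big).\qedhere
\]
\end{proof}

\subsection{From Linear to Nonlinear Smooth Queries}\label{app:transfer}

In this section we prove Theorem~\ref{thm:transfer}. Write $F=nq$ and $\ell=\log n$. Since $|q(X)-q(Y)|\le d$ always holds, we may assume that $n$ is large. Snap $X$ and $Y$ to $\Gamma$. This changes $F(X)$ and $F(Y)$ by at most $d$ each, and afterwards $\|X-Y\|_*\le n\gamma+2d$. As $R_n\le C\ell\,n^{1-\min\{1,K/d\}}$, it suffices to show that
\begin{equation}\label{eq:goal}
|F(X)-F(Y)|\le C\ell^{2K+1}\big(\|X-Y\|_*+\ell^5R_n\big).
\end{equation}

\paragraph{Mixed derivatives.} Let $U_1,\dots,U_n$ be independent, with a fixed $C^\infty$ density compactly supported in $(0,1)^d$. Replace $F(x_1,\dots,x_n)$ by the expectation of $F$ at the records $(1-\frac1n)x_i+\frac1nU_i$. This changes $F$ by at most $d$, and preserves symmetry and the bounds on sections. Subtract a constant so that $|F|\le dn$. The new $F$ is jointly $C^\infty$. Differentiating the density shows that its partial derivatives of order $K+1$ are at most $Cn^{K+2}$.

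We claim that all its partial derivatives of orders $1$ to $K$, including mixed ones, are at most $C\ell$. Such a derivative involves at most $K$ records, so fix the others. Given $z\in[0,1]^{Kd}$, let $T_j$ be the polynomial that Lemma~\ref{lem:poly} provides, after centering and scaling, on the cube of level $j$ containing $z$. Let $T$ be the Taylor polynomial of $F$ of degree $K$ at $z$, and let $j^*=\lceil(K+2)\log_2n\rceil$. On the cube of level $j^*$,
\[
|F-T|\le Cn^{K+2}2^{-j^*(K+1)}\le C2^{-j^*K}.
\]
Write $T=T_0+\sum_{j<j^*}(T_{j+1}-T_j)+(T-T_{j^*})$. By Markov's inequality, each of these $O(\ell)$ terms has derivatives of orders $1$ to $K$ bounded by $C$ at $z$. This proves the claim.

\paragraph{Databases of other sizes.} Extend $F$ to databases with fewer than $n$ records by padding them with copies of the origin. Two databases differ in size by at most their distance in the tree norm, and $\tn{\delta_0}\le2$. So Theorem~\ref{thm:stab} gives
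\begin{equation}\label{eq:stab2}
|F(Z)-F(Z')|\le C\big(\tn{Z-Z'}+R_n\big)\qquad\text{whenever }|Z|,|Z'|\le n.
\end{equation}
Set $F=0$ on integer measures that have a negative weight or mass above $n$.

Let $k=\lceil2\log_2n\rceil$ and $L=2k^2$. If $Z$ is a database with $|Z|\le n-L$ and $0\le i\le L$, then the claim above and the chain rule give
\begin{equation}\label{eq:diag}
\big\|x\mapsto F(Z+i\delta_x)-F(Z)\big\|_K\le CL^K\ell\le C\ell^{2K+1}.
\end{equation}

\begin{lem}\label{lem:heavy}
There is a positive integer $w=O(\ell^4)$, depending only on $n,d,K$, with the following property. Let $V,V'$ be databases of size at most $n-w$ with the same support $S\subseteq\Gamma$, in which every point of $S$ has multiplicity at least $w$. Then
\[
|F(V)-F(V')|\le C\ell^{2K+1}\|V-V'\|_*+C\ell^3R_n.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the noise.} Consider the dyadic cubes $Q$ of level at most $J_0$ that meet $S$. Choose $S_Q\subseteq S\cap Q$ so that $\phi_Q(S_Q)$ is a basis of the span of $\phi_Q(S\cap Q)$, with the largest possible absolute determinant. For a measure $\sigma$ on $S\cap Q$, let $\Pi_Q\sigma$ be the unique measure on $S_Q$ with the same moments $m_Q$. By Cramer's rule, the weights of $\Pi_Q\delta_x$ lie in $[-1,1]$. For $y\in S_Q$, define
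\[
\psi_{Q,y}=\delta_y-\Pi_{Q^+}\delta_y\quad(Q\ne\mathcal X),\qquad\psi_{\mathcal X,y}=\delta_y .
\]
Each of these measures has $\ell_1$-norm at most $M+1$. For $Q\ne\mathcal X$, its moments vanish on $Q^+$ and on all larger cubes. Hence $\tn{\psi_{Q,y}}\le Cr_Q^K$, and the sum of all these tree norms is at most $CR_n$. Each point of $S$ lies in the support of at most $C\ell$ of them.

At level $J_0$ we have $\Pi_Q\delta_x=\delta_x$. Also $\Pi_{Q^+}\Pi_Q=\Pi_{Q^+}$ on measures supported in $S\cap Q$. Telescoping gives, for $x\in S$,
\begin{equation}\label{eq:expand}
\delta_x=\sum_{Q\ni x}\ \sum_{y\in S_Q}(\Pi_Q\delta_x)(y)\,\psi_{Q,y}.
\end{equation}
The coefficient vector in \eqref{eq:expand} has Euclidean norm at most $\sqrt{M(J_0+1)}$. Put
\[
\lambda=2L\sqrt{M(J_0+1)}=O(\ell^{5/2}),\qquad G=\lambda\sum_{Q,y}g_{Q,y}\psi_{Q,y},
\]
where the $g_{Q,y}$ are independent standard normal variables. There are at most $n(J_0+1)$ of them. So the event $\mathcal E$ that all $|g_{Q,y}|\le4\sqrt\ell$ has probability at least $1-n^{-2}$. On $\mathcal E$,
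\[
\tn G\le C\ell^3R_n,\qquad\max_x|G(x)|\le w,\qquad|G(\mathcal X)|\le w-L,
\]
for a suitable $w=O(\ell^4)$ that does not depend on $S$.

\emph{Step 2: the smoothed query.} For $\rho\in\R^S$, let $[\rho]$ be the lexicographically first rounding that satisfies Lemma~\ref{lem:round}. This map is measurable and commutes with translations by integer vectors. Define
\[
\Phi(\rho)=\E\,F([\rho+G]).
\]
By \eqref{eq:expand}, $G$ is a nondegenerate Gaussian vector in $\R^S$, so $\Phi$ is $C^\infty$. If $\rho$ lies on the segment from $V$ to $V'$, then on $\mathcal E$ the measure $Z=[\rho+G]$ is a database of size at most $n-L$. By \eqref{eq:stab2} and $|F|\le dn$,
\begin{equation}\label{eq:ends}
|\Phi(V)-F(V)|+|\Phi(V')-F(V')|\le C\ell^3R_n.
\end{equation}

\emph{Step 3: its gradient.} Fix $\rho$ on the segment and $x\in S$, and let $\varphi(t)=\Phi(\rho+t\delta_x)$. By \eqref{eq:expand}, adding $t\delta_x$ amounts to shifting the vector $g$ by $t$ times a vector of length at most $1/(2L)$. Differentiate the Gaussian density $k$ times. Since the $k$th Hermite polynomial has $L^2$-norm $\sqrt{k!}$, we obtain $|\varphi^{(k)}|\le dn\sqrt{k!}\,(2L)^{-k}$. So on $[0,L]$, the function $\varphi$ is within $dn2^{-k}\le d/n$ of its Taylor polynomial of degree $k-1$ at $0$.

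We now use an argument of Ehlich and Zeller \cite{EZ}. For any polynomial $P$ of degree at most $k$, Markov's inequality on $[0,L]$ reads $\|P'\|_\infty\le(2k^2/L)\|P\|_\infty=\|P\|_\infty$. Also $\|P\|_\infty\le\max_{i}|P(i)|+\frac12\|P'\|_\infty$, with $i$ ranging over $\{0,\dots,L\}$. Hence $|P'(0)|\le2\max_i|P(i)|$. By the Hahn--Banach theorem there are numbers $\omega_0,\dots,\omega_L$, depending only on $k$, such that
\[
\sum_i|\omega_i|\le2\qquad\text{and}\qquad P'(0)=\sum_i\omega_iP(i)\quad\text{for all such }P.
\]
In particular $\sum_i\omega_i=0$. Applying this to the Taylor polynomial gives $\varphi'(0)=\sum_i\omega_i\varphi(i)+O(1/n)$.

Rounding commutes with integer translations, so $\varphi(i)=\E F(Z+i\delta_x)$. Therefore
\[
\frac{\partial\Phi}{\partial\rho(x)}(\rho)=f_\rho(x)+O(1/n),\qquad
f_\rho(x):=\sum_{i=0}^L\omega_i\,\E\Big[\mathbf 1_{\mathcal E}\big(F(Z+i\delta_x)-F(Z)\big)\Big].
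\]
The function $f_\rho$ is defined on all of $\mathcal X$, and $\|f_\rho\|_K\le C\ell^{2K+1}$ by \eqref{eq:diag}. Integrate along the segment, using $\|V-V'\|_1\le2n$. This gives $|\Phi(V)-\Phi(V')|\le C\ell^{2K+1}\|V-V'\|_*+C$. Together with \eqref{eq:ends}, this proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:transfer}}]
Let $\rho_t=(1-\frac wn)\big((1-t)X+tY\big)$, where $t$ runs through the $O(\ell)$ values
\[
2^{-J_0},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-J_0}.
\]
For consecutive values $t,t'$, the measures $\rho_t$ and $\rho_{t'}$ are within a factor $2$ of each other at every point. So $\nu=(2\rho_t-\rho_{t'})/3$ and $\nu'=(2\rho_{t'}-\rho_t)/3$ are nonnegative, with $\rho_t=2\nu+\nu'$ and $\rho_{t'}=\nu+2\nu'$. Put
\[
V=2w[\nu/w]+w[\nu'/w],\qquad V'=w[\nu/w]+2w[\nu'/w].
\]
These databases satisfy the hypotheses of Lemma~\ref{lem:heavy}. By Lemma~\ref{lem:round}, both $\tn{V-\rho_t}$ and $\tn{V'-\rho_{t'}}$ are at most $CwR_n$. Combining Lemma~\ref{lem:heavy} with \eqref{eq:dual} and \eqref{eq:stab2}, we get
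\[
\big|F([\rho_t])-F([\rho_{t'}])\big|\le C\ell^{2K+1}\big(|t-t'|\,\|X-Y\|_*+wR_n\big).
\]
At the first value of $t$ we have $\|\rho_t-X\|_1\le w+2$, so $|F([\rho_t])-F(X)|\le C(w+R_n)$ by \eqref{eq:stab2}. The same holds for $Y$ at the last value. Adding these inequalities gives \eqref{eq:goal}.
\end{proof}

\subsection{Arbitrary Classes and Rectangles}\label{app:general}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:general}}]
Let $\pi,\pi'$ be independent uniform permutations of $\{1,\dots,n\}$, and let
\[
h_k=\E\,q\big(y_{\pi'(1)},\dots,y_{\pi'(k)},x_{\pi(k+1)},\dots,x_{\pi(n)}\big).
\]
By symmetry, $h_0=q(X)$ and $h_n=q(Y)$. To compare $h_{k-1}$ with $h_k$, condition on $\pi'(1),\dots,\pi'(k-1)$ and on $\pi(k+1),\dots,\pi(n)$. This fixes the section in position $k$. In $h_{k-1}$, that position is uniform on the set $X_k$ of the $k$ unused records of $X$. In $h_k$, it is uniform on the set $Y_{n-k+1}$ of the unused records of $Y$. Both are uniformly random subsets of their sizes. Hence
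\[
n|h_k-h_{k-1}|\le\E\|\mu_{X_k}-\mu_{Y_{n-k+1}}\|_{\cF}\le s_k(X)+\|\mu_X-\mu_Y\|_{\cF}+s_{n-k+1}(Y).
\]
Now sum over $k$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:mixed}}]
Release the moments of Algorithm~\ref{alg:main} with twice the noise. Also release the number of records in each \emph{box}, meaning a product of $d$ dyadic intervals of levels at most $J_0$, with Laplace noise of scale $4(J_0+1)^d/\epsilon$. A record lies in $(J_0+1)^d$ boxes, so the whole release is $\epsilon$-differentially private.

With probability at least $1-1/n$, every released value is within $C\log n$ times its noise scale of the truth. By linear programming, find a measure $\rho\ge0$ of mass $n$ on $\Gamma$ that agrees with all released values to this tolerance. If there is none, output a fixed database.

Next round $\rho$. The Beck--Fiala theorem \cite{BF} rounds a real vector to adjacent integers in polynomial time. If each variable occurs in at most $t$ of a given list of linear forms, with coefficients in $[0,1]$, then each form changes by at most $t$. Apply it to the box counts and the moments of levels at most $J_0$, for which $t=\tilde O(1)$. Then add or delete $\tilde O(1)$ records to obtain a database $\tilde D$ of size $n$. The estimates of Appendix~\ref{app:main} give $\tn{\tilde D-D}=\tilde O(n\alpha(\epsilon n))$, and each box count is wrong by $\tilde O(1/\epsilon)$.

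Item 1) now follows from Theorem~\ref{thm:stab}. Item 2) holds because, on $\Gamma$, a rectangle is a disjoint union of $\tilde O(1)$ boxes.

For item 3), apply Proposition~\ref{prop:general} to the functions $f+\sum_Pc_P\mathbf 1_P$ with $f(0)=0$. Items 1) and 2) bound the first term. To bound $s_k$ for any $X\in\Gamma^n$, note that a variance computation gives $\E|m_Q(\mu_{X_k}-\mu_X)|\le M\sqrt{\mu_X(Q)/k}$. By \eqref{eq:dual} and the Cauchy--Schwarz inequality, the smooth part contributes at most
\[
C\sum_{j\ge0}2^{-jK}\min\big\{1,\sqrt{2^{jd}/k}\big\}=\tilde O\big(k^{-\min\{1/2,\,K/d\}}\big).
\]
Rectangles have only $O(n^{2d})$ distinct intersections with $\Gamma$. They contribute $O(\sqrt{\log n/k})$, by Hoeffding's inequality for sampling without replacement \cite{Hoe}. Averaging over $k\le n$ finishes the proof.
\end{proof}

\subsection{Lower Bound for Nonlinear Rectangle Queries}\label{app:lower}

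\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We construct queries in $\cS^\square$ that allow a reconstruction attack in the sense of Dinur and Nissim \cite{DN}. Let $g=\lfloor\sqrt{n/2}\rfloor$ and $\tau=g^{1/4}/\sqrt{\log(4g)}$, and take $n$ so large that $\tau\ge16$. We use only the first two attributes $x^{(1)},x^{(2)}$, and label $2g$ consecutive grid values by $1,\dots,2g$.

\paragraph{The databases.} For $s\in\{\pm1\}^{g\times g}$, the database $D_s$ has two records for each pair $(i,j)$. They are $(2i-1,2j-1)$ and $(2i,2j)$ if $s_{ij}=1$, and $(2i-1,2j)$ and $(2i,2j-1)$ otherwise. The remaining $n-2g^2$ records are fixed. Let $u_i(x)=\mathbf 1[x^{(1)}\le2i-1]$ and $v_j(x)=\mathbf 1[x^{(2)}\le2j-1]$.

The sums of $u_i$ and of $v_j$ over $D_s$ do not depend on $s$, and the sum of $u_iv_j$ is a constant plus $s_{ij}/2$. For an arbitrary database, let $U_i$, $V_j$ and $T_{ij}$ be the sums of $u_i$, $v_j$ and $u_iv_j$, with these constants subtracted. Thus on $D_s$ we have $U_i=V_j=0$ and $T_{ij}=s_{ij}/2$.

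\paragraph{The queries.} Call $H\in\{\pm1\}^{g\times g}$ \emph{good} if $|y^THz|\le2g^{3/2}$ for all $y,z\in[-1,1]^g$. It suffices to check sign vectors. So by Hoeffding's inequality, a uniform $H$ fails to be good with probability at most $2\cdot4^ge^{-2g}=o(1)$. For good $H$, define
\[
P=\frac1{g^2}\sum_{i,j}H_{ij}(T_{ij}-U_iV_j),\qquad
W=\frac1{2g}\sum_{i=1}^g\Big(\cosh\frac{U_i}\tau+\cosh\frac{V_i}\tau\Big),\qquad
q_H=\frac\tau{16n}\cdot\frac{\sin P}W .
\]
These functions are symmetric. We check that $q_H\in\cS^\square$.

The functions $1,u_i,v_j,u_iv_j$ are indicators of rectangles, and this set is closed under products. On their complex span, let $\|\cdot\|$ be the least $\ell_1$-norm of a coefficient vector. This is a submultiplicative norm on a finite-dimensional algebra.

Fix $n-1$ records. Let $U^0,V^0,P^0,W^0$ be the values of the above formulas on these records alone. Then $W^0\ge1$, and every $|U_i^0|$ and $|V_j^0|$ is at most $\tau\log(4gW^0)$. When the last record $x$ is added, the term $u_i(x)v_j(x)$ cancels in $T_{ij}-U_iV_j$. Hence $P=P^0+p(x)$, where
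\[
p=-\frac1{g^2}\sum_{i,j}H_{ij}\big(V_j^0u_i+U_i^0v_j\big).
\]
Since $H$ is good,
\[
\|p\|\le\frac{\|HV^0\|_1+\|H^TU^0\|_1}{g^2}\le\frac{4\tau\log(4gW^0)}{\sqrt g}\le\frac4\tau(1+\log W^0).
\]
Next, $u_i$ and $v_j$ take only the values $0$ and $1$, and $|\cosh(y+1/\tau)-\cosh y|\le(e^{1/\tau}-1)\cosh y$. So $W=W^0(1+h(x))$ with $\|h\|\le2/\tau$.

Put $t=\|p\|+2\|h\|\le\frac8\tau(1+\log W^0)$. As $\tau\ge16$, we have $e^t\le\sqrt{eW^0}$. Expanding in power series,
\[
\big\|e^{\mathrm ip}(1+h)^{-1}-1\big\|\le\frac{e^{\|p\|}}{1-\|h\|}-1\le e^t-1\le te^t.
\]
The section of $16nq_H$ is the imaginary part of $(\tau/W^0)\,e^{\mathrm iP^0}e^{\mathrm ip}(1+h)^{-1}$. It therefore differs from a constant by a real function of norm at most
\[
\frac\tau{W^0}\,te^t\le8\sqrt e\,\frac{1+\log W^0}{\sqrt{W^0}}\le16 .
\]
Thus $q_H\in\cS^\square$.

\paragraph{Reconstruction.} On the chosen databases,
\[
q_H(D_s)=\frac\tau{16n}\sin\frac{\langle H,s\rangle}{2g^2}.
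\]
Suppose that a mechanism is $(c_0\tau/n,\,0.01)$-accurate for $\cS^\square$. Run it on $D_s$ for a uniform $s$, and let $\hat s$ be the good matrix whose query receives the largest answer. If $s$ is good and all answers are accurate, then $\sin(\langle\hat s,s\rangle/(2g^2))\ge\sin(1/2)-32c_0$. For a small absolute constant $c_0$, this forces $\hat s$ to agree with $s$ on $99\%$ of the entries. For large $n$, the expected fraction of correct entries is then at least $0.97$.

On the other hand, flipping one entry of $s$ changes two records. So the two output distributions are $(2\epsilon,(1+e^\epsilon)\delta)$-indistinguishable. It follows that each entry is guessed correctly with probability at most
\[
\frac{e^2+0.1(1+e)}{1+e^2}<0.93 .
\]
This is a contradiction. Since $\tau/n$ is of order $n^{-7/8}/\sqrt{\log n}$, the theorem follows.
\end{proof}

\end{document}
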